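\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}

\title{A Near-Optimal Quadratic Speedup in Query Complexity from Random Subspaces of Dimension up to $\sqrt n$ for Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace methods minimize a function of $n$ variables while examining it on one $s$-dimensional affine subspace at a time. A second-order method has about $s^2$ numbers available in each subspace, but the known worst-case iteration bounds for general objectives improve only by a factor $s$. We show that, for $s\le\sqrt n$, the whole factor $s^2$ can be gained up to logarithms on Lipschitz convex functions with a minimizer in the unit ball. No smoothness, conditioning or rank assumption is needed. Our Random Subspace Delayed Cutting Plane (RSDCP) method finds an $\varepsilon$-minimizer with high probability after visiting $\widetilde O((n/s)^2+n)$ subspaces, and reads at most $s^2$ exact values or directional derivatives in each. Here $\widetilde O$ hides powers of $\log(n/\varepsilon)$. For $s\le\sqrt n$ and $\varepsilon\le1/(100n^2)$, a known lower bound for quadratics shows that this is optimal up to these factors, even if each subspace reveals the entire restricted function. The bounds count queries, not arithmetic operations.
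\end{abstract}

\section{Introduction}

This paper studies the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}f(x),
\end{equation}
where $f:\R^n\to\R$ is convex and need not be differentiable. When $n$ is large, it is often easier to work with a restriction $v\mapsto f(x+P^\top v)$, $P\in\R^{s\times n}$, than with $f$ itself. The basic measure of cost is then the number of restrictions that have to be formed.

We formalize this as follows. An \emph{evaluation} is a value $f(x)$ or a directional derivative $f'(x;w)$. A \emph{subspace query} specifies an affine subspace of dimension at most $s$ and a list of at most $s^2$ evaluations, with all points in the subspace and all directions parallel to it. The list is thus about as long as a restricted Hessian. Answers are exact, and computation between queries is free.

\begin{table}[t]
\centering
\caption{Number of $s$-dimensional subspaces used to reach accuracy $\varepsilon$. Here $\kappa$ is a condition number, and derivatives are restricted to the subspace. The lower bounds assume $\varepsilon\le1/(100n^2)$ and follow from \citet{dorn}.}
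\label{tab}
{\small
\begin{tabular}{llll}
\toprule
 & Objective & Read per subspace & Subspaces\\
\midrule
\citet{kozak} & Smooth, strongly convex & Gradient & $\widetilde O(\kappa n/s)$\\
\citet{hpt} & Nondegenerate minimizer (local) & Gradient, Hessian & $\widetilde O(\kappa n/s)$\\
\citet{protasov} & Lipschitz convex & One value & $\widetilde O(n^2)$\\
\citet{tke} & Lipschitz convex & Gradient & $\widetilde O(n^2/s)$\\
Theorem~\ref{thm:main} & Lipschitz convex & $s^2$ evaluations & $\widetilde O(n^2/s^2+n)$\\
\midrule
Lower bound & Convex quadratic & Value, gradient & $\Omega(n^2/s)$\\
Lower bound & Convex quadratic & Entire restriction & $\Omega(n^2/s^2)$\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Overview of existing subspace methods:}
Random subspace versions of gradient descent \citep{kozak}, accelerated gradient descent \citep{omiya} and Newton's method \citep{gower} are well understood on smooth problems. \citet{hpt} asked how far the guarantees can be pushed when all derivative computations take place in a small subspace. Their trust region method has a local quadratic rate if $f$ depends on at most $s$ linear forms and is strongly convex in them. At a general nondegenerate minimizer, their rate is $1-\Omega(s/(\kappa n))$, the same as for subspace gradient descent.

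The condition number can be removed by a cutting plane method, with each gradient assembled from $\lceil n/s\rceil$ subspaces. This takes $\widetilde O(n^2/s)$ queries, which is the best published high-accuracy bound that we know for general convex functions. In all these results the gain is linear in $s$ (Table~\ref{tab}). A quadratic function, in contrast, can be read completely from $O((n/s)^2)$ restricted Hessians. That argument depends on the Hessian being the same everywhere, and leaves the following question.
\begin{center}
\emph{Can the $s^2$ numbers available in a subspace reduce the number of iterations\\ by a factor $s^2$ for an arbitrary convex function?}
\end{center}

\paragraph{Our research idea:}
A subspace of dimension $2k$ holds $k$ points and $k$ directions. Reading $k$ gradients therefore takes no more queries than reading one. The difficulty is that a cutting plane method needs each gradient in order to choose the next point. We let the method run ahead with up to $k$ \emph{pending} cuts, whose normals are known only through sketches, and then read all these normals together.

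Sketches give only a noisy estimate of the next center. The error is small in any fixed direction but has a large norm. The gradient at the estimate may point along this error, in which case its cut is useless. We therefore query a slowly moving Gaussian point that drifts toward the estimates. It reveals so little about the latest error that its gradient cannot align with it. At each iteration, either the drift decreases $f$ or we obtain an almost central cut.

\paragraph{Contribution:}
For Lipschitz convex functions with a minimizer in the unit ball (Assumption~\ref{asmp}), we prove the following.
\begin{itemize}
\item RSDCP finds an $\varepsilon$-minimizer with high probability, using $\widetilde O(n^2/s^2+n)$ subspace queries and $\widetilde O(n^2)$ evaluations in total. In particular, $\widetilde O(n)$ subspaces of dimension $\sqrt n$ suffice. Up to logarithms, this is the number of \emph{full} gradients used by cutting plane methods.
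\item For $s\le\sqrt n$ and $\varepsilon\le1/(100n^2)$, both counts are optimal up to powers of $\log(n/\varepsilon)$. Methods that read one restricted gradient per subspace need $\Omega(n^2/s)$ subspaces, so the additional evaluations save a factor $s$, up to the same logarithms.
\item As a consequence, a Lipschitz weakly convex function that is bounded below can be brought to Moreau $\varepsilon$-stationarity with $\widetilde O((n^2/s^2+n)\varepsilon^{-2})$ queries, for fixed problem constants.
\end{itemize}
The upper bound is the new result. Its logarithmic factors are large, and it gives no improvement when $s=O(\log n)$. The method has memory: its subspaces pass through earlier query points, and the distribution of their directions adapts to the run.

\subsection{Existing algorithms and techniques}

For function values alone, \citet{protasov} proved a nearly quadratic upper bound. \citet{kerger} proved a nearly matching deterministic lower bound. \citet{dorn} proved a quadratic lower bound for randomized algorithms, which is the one we use.

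Several ingredients of RSDCP have earlier sources. Its progress measure is that of the inscribed ellipsoid method \citep{tke}. Cutting through an estimated centroid goes back to \citet{bv}. Querying an average of auxiliary iterates appears in \citet{ns} and \citet{cutkosky}, and our covariance update resembles that of \citet{cma}. The principle that little information implies little overfitting is familiar from adaptive data analysis \citep{rz}. Lemma~\ref{lem:lift} samples John's decomposition as in \citet{rudelson}, and is related to the sparsification of Huber sums \citep{jlls}. Random subspaces were analyzed as samplers, by hypercontractivity, in \citet{kr}.

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\B$ for the unit ball, and ${}^\dagger$ for the pseudoinverse. The largest-volume ellipsoid in a convex body $K$ is $\mathcal E(K)$. The matrix $G_S$ consists of the columns of $G$ indexed by $S$. The letter $C$ denotes absolute constants whose values may change. The notation $\widetilde O$ hides a fixed power of $\log(2n/\varepsilon)$.

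\section{Proposed method}

\subsection{Existing algorithm: the inscribed ellipsoid method}

The method of \citet{tke} keeps a polytope $K$ containing the desired points. It cuts $K$ with a subgradient at the center of $\mathcal E(K)$. Each cut decreases $\log\operatorname{vol}\mathcal E(K)$ by a constant, so $O(n\log(1/\varepsilon))$ cuts suffice. We also keep $K$, but update it only once per \emph{round} of $k$ cuts.

\subsection{Random Subspace Delayed Cutting Plane: RSDCP}

Fix a large absolute constant $C_1$, and then a sufficiently large absolute constant $C_0$. Put
\[
\ell=\lceil C_0\log(2n/\varepsilon)\rceil,\quad
k=\max\{\ell^6,\lfloor\min(s,\sqrt n)/2\rfloor\},\quad
m=n\ell,\quad N=k\ell^4,\quad p=\ell^2 .
\]
We describe the method in terms of \emph{basic queries}, which are subspace queries with $2k$ in place of $s$. It receives a level $\lambda$ and looks for a point with $f(x)\le\lambda+\varepsilon$. The level will be found by bisection.

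\paragraph{Pending cuts.}
A round works in $\R^m$, through an affine map $\Theta(t)=x_K+Ut$ onto $\R^n$. This map depends only on $K$ and is provided by Lemma~\ref{lem:lift}. The pending cuts form a system $Gt\le\beta$ with $i\le k$ rows. Each row is $(U^\top\nabla f(x_j))^\top$ for a stored point $x_j$. The vector $\beta$ is known, but $G$ is not. One basic query through $x_1,\dots,x_i$ returns $Gw$ for any $k$ vectors $w$.

\paragraph{The reference measure.}
Let $\phi$ be the Huber function with threshold $\ell^2$:
\[
\phi(t)=t^2/2\quad(|t|\le\ell^2),\qquad \phi(t)=\ell^2|t|-\ell^4/2\quad(|t|>\ell^2).
\]
Let $\mu_\Gamma$ be the law of $(b,\zeta)\in\R^m\times\R^m$, where $b_1,\dots,b_m,\zeta$ are independent, each $b_r$ has density proportional to $e^{-\phi}$, and $\zeta\sim\cN(0,\Gamma)$. At the start of a round we draw $P\in\R^{N\times m}$ with independent $\cN(0,1/N)$ entries. Let $\Pi$ be the orthogonal projector onto the row space of $G$, and define
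\begin{equation}\label{eq:prior}
\Gamma=I+2\Pi(P^\top P-I)\Pi,\qquad
\mathcal A=\{G(b+\zeta)\le\beta\},\qquad
\pi=\mu_\Gamma(\,\cdot\mid\mathcal A).
\end{equation}
The algorithm never forms $\Pi$ or $\Gamma$. The purpose of this choice is the identity
\begin{equation}\label{eq:gram}
G(I+\Gamma)G^\top=2\widehat G\widehat G^\top,\qquad \widehat G:=GP^\top ,
\end{equation}
whose right side needs only a sketch of $G$.

The algorithm also keeps a small set $S$ of coordinates that may leave the quadratic part of $\phi$. Let $\pi_S$ be defined like $\pi$, but with $b_r\sim\cN(0,1)$ for $r\notin S$. The \emph{center} is $z=\E_{\pi_S}(b+\zeta)$.

\paragraph{Estimating the center.}
Query $\widehat G$ and $G_S$, and put $\Xi=2\widehat G\widehat G^\top-G_SG_S^\top$. Take $b_S$ with density proportional to $\prod_{r\in S}e^{-\phi(b_r)}$ and an independent $Y\sim\cN(0,\Xi)$. Let $\E_S$ denote expectation conditional on $G_Sb_S+Y\le\beta$. Compute
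\[
\alpha=\Xi^\dagger\E_SY,\qquad e_S=\E_Sb_S-G_S^\top\alpha,\qquad e_r=0\quad(r\notin S).
\]
Draw a fresh standard Gaussian matrix $W\in\R^{m\times N}$ and query $GW$. Using only $GW$, choose orthonormal vectors $v_1,\dots,v_{2p}\in\ker(GW)$. Set
\begin{equation}\label{eq:center}
u=e+2W(GW)^\dagger\widehat G\widehat G^\top\alpha,\qquad w_r=\ell^{-2}Wv_r,\qquad d_r=Uw_r .
\end{equation}
If there is no pending cut, then $u=0$. Also compute the set to be used after the next cut:
\begin{equation}\label{eq:S}
S^+=\{r\in S:\E_Sb_r^2\ge C_1^2\}\cup\{r\notin S:|(W(GW)^\top\alpha)_r|\ge(C_1+1)N\}.
\end{equation}

\paragraph{Trials.}
The iterate is a Gaussian distribution $\cN(y,M)$ on $\R^n$. The step size $\tau$ is given by
\begin{equation}\label{eq:step}
\theta=\max\Big\{1,\sum_{r=p+1}^{2p}d_r^\top M^{-1}d_r\Big\}^{-1/2},\qquad \tau=\frac{\theta}{1+\theta}.
\end{equation}
A standard Gaussian vector $(\xi,\eta)\in\R^{n+p}$ determines a \emph{trial}
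\[
X=y+M^{1/2}\xi,\qquad T=u+\sum_{r=1}^p\eta_rw_r,\qquad X^+=(1-\tau)X+\tau\Theta(T).
\]
The trial \emph{fails} if
\begin{equation}\label{eq:fail}
f(X^+)-\lambda>(1-\tau)(f(X)-\lambda).
\end{equation}

One basic query performs $k^2$ trials. Fix $k^2$ unit vectors $a_j\in\R^{k-1}$ with $|\ip{a_j}{a_{j'}}|\le1/\ell$ for $j\ne j'$. They exist because $k\ge\ell^6$, as a random choice shows. Draw a fresh standard Gaussian matrix $Z\in\R^{(n+p)\times(k-1)}$ and use $(\xi,\eta)=Za_j$. The resulting points $X$ and $X^+$ lie in two affine subspaces of dimension at most $k-1$, hence in one of dimension at most $2k-1$. A \emph{test} consists of $\lceil9\ell\max\{1,40n\ell/k^2\}\rceil$ such queries.

The method is stated in Algorithm~\ref{alg}. It also stops and reports failure if an operation is undefined, if $|S|>3k$, or if more than $10n\ell$ steps are accepted.

\begin{algorithm}[t]
\caption{RSDCP at level $\lambda$}\label{alg}
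\begin{algorithmic}[1]
\State $K\gets[-2,2]^n$, $y\gets0$, $M\gets I/n$, $\gamma\gets1$
\For{round $=1,\dots,\lceil n\ell^7/k\rceil$}
\State choose $\Theta$ by Lemma~\ref{lem:lift}, draw $P$, and set $S\gets\emptyset$
\While{fewer than $k$ cuts are pending}
\State compute \eqref{eq:center}, \eqref{eq:S}, \eqref{eq:step}, and run a test
\If{some trial $(X,T,X^+)$ fails}
\State store $X^+$ and add the pending cut $\ip{U^\top\nabla f(X^+)}{t-T}\le0$
\State query its right side $\ip{\nabla f(X^+)}{UT}$, and set $S\gets S^+$
\Else\Comment{the step is accepted}
\State $y\gets(1-\tau)y+\tau\Theta(u)$, \ $M\gets(1-\tau)^2M+\tau^2\sum_{r\le p}d_rd_r^\top$, \ $\gamma\gets(1-\tau)\gamma$
\If{$\gamma\le\varepsilon/3$}
\State \Return the best of $2\ell$ independent samples from $\cN(y,M)$
\EndIf
\EndIf
\EndWhile
\State read the $k$ pending gradients with $\lceil n/k\rceil$ basic queries
\State intersect $K$ with the $k$ halfspaces $\ip{\nabla f(X^+)}{x-\Theta(T)}\le0$, and clear the pending cuts
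\EndFor
\State \Return failure
\end{algorithmic}
\end{algorithm}

\subsection{Total query complexity and space complexity}\label{sec:cost}

Algorithm~\ref{alg} makes at most $2n\ell^7$ cuts and $O(n\ell)$ accepted steps. An iteration uses $O(\ell^4)$ basic queries for $\widehat G$, $G_S$ and $GW$, and $O(\ell+n\ell^2/k^2)$ for its test. Including the queries at the end of each round, every run uses
\begin{equation}\label{eq:cost}
O(n^2\ell^9/k^2+n\ell^{11})
\end{equation}
basic queries. The data kept between queries consist of $\widetilde O(n^2)$ real numbers. We do not bound the arithmetic needed to choose $\Theta$ or to compute $\E_S$.

\section{Theoretical analysis}

We first state the lemmas that control cuts and accepted steps. We then give the complexity bound, its optimality, and a consequence for nonconvex functions. All proofs are in Appendix~\ref{app:proofs}.

\begin{asmp}\label{asmp}
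The function $f:\R^n\to\R$ is convex, is $1$-Lipschitz on $2\B$, and attains its minimum $f^*$ at some $x^*\in\B$.
\end{asmp}

A radius $R$ and a Lipschitz constant $L$ are handled by scaling, which replaces $\varepsilon$ by $\varepsilon/(LR)$. In the lemmas we suppose that Assumption~\ref{asmp} holds, that $0<\varepsilon\le1/3$, and that $\lambda\ge f^*+\varepsilon$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $(n\ell)^Ce^{-\ell}$. The constants $C$ never depend on $C_0$.

The first lemma converts a decrease of the reference measure into a decrease of volume.

\begin{lem}\label{lem:lift}
For every full-dimensional polytope $K$ there is a surjective affine map $\Theta(t)=x_K+Ut$ from $\R^m$ to $\R^n$, with $\Theta(\B)\subseteq\mathcal E(K)$, that has the following property. Let $A$ be an intersection of $k$ halfspaces, and let $I/2\preceq\Gamma\preceq2I$. If
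\[
\mu_\Gamma[\Theta(b+\zeta)\in A]\le(4/5)^k,
\]
then every ellipsoid in $K\cap A$ has volume at most $e^{-k/\ell^6}\operatorname{vol}\mathcal E(K)$.
\end{lem}

Call a state with $i$ pending cuts \emph{regular} if
\begin{equation}\label{eq:regular}
\|\Gamma-I\|\le10^{-2},\quad
5^{-i}\le\mu_\Gamma(\mathcal A)\le(4/5)^i,\quad
|S|\le3k,\quad
\pi\big[\exists r\notin S:|b_r|>\ell^2\big]\le10^{-3}.
\end{equation}
In a regular state, the estimate of the center has no bias.

\begin{lem}\label{lem:center}
Fix a regular state. Conditionally on $\Pi W$, the vectors $u,w_1,\dots,w_{2p}$ are independent, with
\[
u\sim\cN(z,\omega_0^2(I-\Pi)),\qquad w_r\sim\cN(0,\ell^{-4}(I-\Pi)).
\]
Here $\omega_0$ depends on $\Pi W$, and $\omega_0\le1/\ell$ w.h.p.
\end{lem}

The next lemma shows that the gradient at a trial point cannot exploit the remaining noise.

\begin{lem}\label{lem:trial}
Fix a regular state. W.h.p., every trial of the test has the following properties, where $g=U^\top\nabla f(X^+)$.
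\begin{enumerate}
\item[(a)] $|\ip g{T-z}|\le\frac1{10}\|(I-\Pi)g\|$.
\item[(b)] If the trial fails, then $g\ne0$, and $\ip{\nabla f(X^+)}{x-\Theta(T)}<0$ whenever $f(x)\le\lambda$.
\end{enumerate}
\end{lem}

Thus every cut is valid and almost central. This is what preserves \eqref{eq:regular}.

\begin{lem}\label{lem:regular}
W.h.p., every state reached by Algorithm~\ref{alg} is regular.
\end{lem}

It remains to show that few accepted steps are needed.

\begin{lem}\label{lem:accept}
W.h.p., Algorithm~\ref{alg} accepts at most $6n\ell$ steps, and any point that it returns satisfies $f(x)\le\lambda+\varepsilon$.
\end{lem}

\subsection{Global convergence to an $\varepsilon$-minimizer}

\begin{thm}[Upper bound]\label{thm:main}
Suppose that Assumption~\ref{asmp} holds. Let $1\le s\le n$ and $0<\varepsilon\le1/3$. RSDCP, run with accuracy $\varepsilon/3$ and bisection on $\lambda$, returns $x$ with $f(x)-f^*\le\varepsilon$ with probability at least $1-\varepsilon/n$. Every run uses
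\[
\widetilde O\Big(\frac{n^2}{s^2}+n\Big)
\]
subspace queries and $\widetilde O(n^2)$ evaluations.
\end{thm}

\subsection{Optimality for $s\le\sqrt n$}

The following statement is a direct consequence of the function-value lower bound of \citet{dorn}.

\begin{thm}[Lower bounds]\label{thm:lower}
Let $\varepsilon\le1/(100n^2)$. Consider a randomized algorithm that finds an $\varepsilon$-minimizer with probability at least $2/3$ for every $f$ satisfying Assumption~\ref{asmp}. In the worst case, it needs
\begin{enumerate}
\item[(a)] $\Omega(n^2/s^2)$ subspaces, even if each reveals the entire restriction of $f$;
\item[(b)] $\Omega(n^2/s)$ subspaces, if each reveals the value and restricted gradient at one point;
\item[(c)] $\Omega(n^2)$ evaluations, if it accesses $f$ through evaluations.
\end{enumerate}
\end{thm}

Since $n\le n^2/s^2$ when $s\le\sqrt n$, the two theorems determine the complexity in this range.

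\begin{cor}
For $s\le\sqrt n$ and $\varepsilon\le1/(100n^2)$, the randomized subspace query complexity of \eqref{eq:problem} under Assumption~\ref{asmp} is $(n/s)^2$, up to a fixed power of $\log(2n/\varepsilon)$.
\end{cor}

In this range, and up to logarithms, nonsmooth convex functions are no harder for subspace methods than quadratics. Higher derivatives and exact minimization within each subspace give no further gain.

\subsection{Convergence for weakly convex $f$}

Suppose that $f+\frac\rho2\|\cdot\|^2$ is convex, where $\rho>0$, and let $\hat x$ minimize $f+\rho\|\cdot-x\|^2$. Then $2\rho\|x-\hat x\|$ is the norm of the gradient of the Moreau envelope at $x$.

\begin{cor}\label{cor:weak}
Suppose also that $f$ is $L$-Lipschitz and that $f(x_0)-\inf f\le\Delta$. With probability at least $2/3$, a point with $2\rho\|x-\hat x\|\le\varepsilon$ can be found with
\[
\widetilde O\big((n^2/s^2+n)(1+\rho\Delta\varepsilon^{-2})\big)
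\]
subspace queries. Here the hidden factor is polylogarithmic in $n$, $L/\varepsilon$ and $\rho\Delta/\varepsilon^2$.
\end{cor}

We do not claim that this last bound is optimal.

\section{Future work}

We have determined, up to logarithms, how many subspaces of dimension $s\le\sqrt n$ are needed for high-accuracy convex minimization. For larger $s$ our upper and lower bounds do not match, because RSDCP spends at least one query on every cut. Going below $n$ queries by this approach would require several cuts from one subspace.

We report no numerical experiments. A practical method would need smaller logarithmic factors and an efficient replacement for the expectations $\E_S$. It would also be interesting to know how much of the speedup survives with the $O(sn)$ memory used by \citet{hpt}.

\appendix

\section{Preparation of the theoretical analysis}

We use Bernstein's inequality, symmetrization and Rademacher contraction \citep{ver}, the matrix Chernoff inequality \citep{tropp}, and the following known results.

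\begin{lem}[Gaussian facts; \citealp{ver,od}]\label{lem:gauss}
\leavevmode
\begin{enumerate}
\item[(a)] For $i\le N$, the singular values of an $N\times i$ standard Gaussian matrix are within $\sqrt i+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.
\item[(b)] A positive semidefinite quadratic form of a centered Gaussian vector is at most $C\ell$ times its mean with probability at least $1-e^{-\ell}$. A sum of $p$ independent copies is within a factor $2$ of its mean with probability at least $1-2e^{-p/C}$.
\item[(c)] Let $\chi,\chi'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$. If $\Pr[\chi\in F]=\delta$, then $\Pr[\chi\in F,\ \chi'\in F]\le\delta^{2/(1+|\varrho|)}$.
\end{enumerate}
\end{lem}

\begin{lem}[Log-concave measures; \citealp{lv,bgvv}]\label{lem:lc}
Log-concavity is preserved by products, linear images and conditioning on convex sets. Let $X$ be a real log-concave variable with standard deviation $\sigma>0$.
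\begin{enumerate}
\item[(a)] Each side of $\E X$ has probability at least $1/e$. The density is at most $1/\sigma$, and $\Pr[|X-\E X|>t\sigma]\le e^{1-t}$.
\item[(b)] (Borell) If $\Pr[|X|\le a]\ge2/3$, then $\Pr[|X|>ta]\le2^{-t/2}$ for $t\ge1$. In particular, $\E X^2\le Ca^2$.
\item[(c)] (Brascamp--Lieb) If the density is $e^{-x^2/2}$ times a log-concave function, then $\sigma\le1$.
\item[(d)] (Anderson) Under a symmetric log-concave measure on $\R^n$, a symmetric convex set has at least the mass of each of its translates.
\end{enumerate}
\end{lem}

\begin{lem}[John; see \citealp{bgvv}]\label{lem:john}
Suppose that $\mathcal E(K)=\B$. There are at most $2n^2$ unit vectors $u_j$, and weights $a_j>0$, such that $\ip{u_j}x\le1$ on $K$, $\sum a_ju_j=0$ and $\sum a_ju_ju_j^\top=I$. In particular, $\sum a_j=n$.
\end{lem}

\begin{lem}[\citealp{dorn}, Theorem 2.1]\label{lem:dorn}
Let $0<\varepsilon\le LR^2/32$. Consider positive definite quadratics on $\R^n$ with $L$-Lipschitz gradient and minimizer in $R\B$. A randomized algorithm that finds an $\varepsilon$-minimizer of each of them with probability at least $2/3$, from exact values, needs a worst-case budget of at least $\frac n{4096}\min\{n,\sqrt{LR^2/\varepsilon}\}$ values.
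\end{lem}

We also use two elementary properties of relative entropy. With respect to a product measure, it is at least the sum of the relative entropies of the marginals. With respect to $\cN(0,\Gamma)$, a law with mean $a$ has relative entropy at least $a^\top\Gamma^{-1}a/2$.

\section{Proofs for theoretical analysis}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:lift}}

Choose coordinates in which $\mathcal E(K)=\B$, and take $u_j,a_j$ from Lemma~\ref{lem:john}. Put $J=k/\ell^6\ge1$, and define
\[
h(t)=\min\{t^2,|t|\},\qquad \mathcal H(c)=\sum_ja_jh(\ip{u_j}c).
\]
The function $h$ is $2$-Lipschitz. Since $\sqrt h$ is subadditive, $h(t+t')\le2h(t)+2h(t')$.

\paragraph{Step 1: large ellipsoids in $K$.}
Let $c+E\B\subseteq K$, with $E\succ0$ and $\log\det E\ge-J$. Then
\[
\rho_j:=1-\ip{u_j}c\ge\|Eu_j\|\ge u_j^\top Eu_j,\qquad\sum_ja_j\rho_j=n .
\]
It follows that $\operatorname{tr}E\le n$. Concavity of the logarithm also gives
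\[
\log\det E=\sum_ja_ju_j^\top(\log E)u_j\le\sum_ja_j\log\rho_j .
\]
Let $D(\rho)=\rho-1-\log\rho$, and let $\sigma_r$ be the eigenvalues of $E$. We obtain $\sum_ja_jD(\rho_j)\le J$ and $\sum_rD(\sigma_r)\le J$. Since $D(\rho)\ge h(\rho-1)/4$ and $D(1/2)>1/6$,
\begin{equation}\label{eq:large}
\mathcal H(c)\le4J,\qquad\#\{r:\sigma_r<1/2\}\le6J,\qquad\sum_{\sigma_r<1/2}\log(1/\sigma_r)\le7J .
\end{equation}

\paragraph{Step 2: the choice of $\Theta$.}
We construct $V\in\R^{m\times n}$ such that
\begin{equation}\label{eq:frame}
\tfrac\ell2I\preceq V^\top V\preceq2\ell I,\qquad
\sum_rh((Vc)_r)\le CJ\ell\quad\text{whenever }\mathcal H(c)\le4J .
\end{equation}
Draw the rows $V_r$ independently, with $V_r=u_j$ having probability $a_j/n$. By the matrix Chernoff inequality, the first property holds with probability at least $3/4$.

For the second, let $\mathcal Z$ be the set of $c'\in4J\operatorname{conv}\{\pm u_j\}$ with $\mathcal H(c')\le16J$. For each such $c'$, the mean of $\sum_rh(\ip{V_r}{c'})$ is at most $16J\ell$. Symmetrization and contraction, with independent signs $\epsilon_r$, give
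\[
\E\sup_{c'\in\mathcal Z}\sum_rh(\ip{V_r}{c'})
\le16J\ell+16J\,\E\max_j\Big|\sum_r\epsilon_r\ip{V_r}{u_j}\Big|\le CJ\ell .
\]
The last step is Bernstein's inequality: each of the at most $2n^2$ sums has variance $\ell$ and terms bounded by $1$. By Markov's inequality, some $V$ has the first property and makes this supremum at most $CJ\ell$.

Now suppose that $\mathcal H(c)\le4J$. Split the expansion $c=\sum_ja_j\ip{u_j}cu_j$ as $c'+c''$, where $c'$ collects the terms with $|\ip{u_j}c|>1$. Then
\[
c'\in4J\operatorname{conv}\{\pm u_j\},\qquad
\|c''\|^2\le\sum_{|\ip{u_j}c|\le1}a_j\ip{u_j}c^2\le4J .
\]
Moreover $\mathcal H(c')\le2\mathcal H(c)+2\|c''\|^2\le16J$, so $c'\in\mathcal Z$. Therefore
\[
\sum_rh((Vc)_r)\le2\sum_rh((Vc')_r)+2\|Vc''\|^2\le CJ\ell,
\]
which proves \eqref{eq:frame}. Set $\Theta(t)=\ell^{-2}V^\dagger t$. This map is onto, and $\|V^\dagger\|\le1$.

\paragraph{Step 3: the measure of $A$.}
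Suppose that an ellipsoid $c+E\B$ as in Step 1 also lies in $A$. Let $g_1,\dots,g_k$ be the normals of the halfspaces defining $A$, and put
\[
\mathcal C=\{x:|\ip{g_j}x|\le\|Eg_j\|\text{ for all }j\}.
\]
Then $c+\mathcal C\subseteq A$. Under $\mu_\Gamma$, the vector $\nu=\Theta(b+\zeta)$ is symmetric and log-concave. Its covariance is at most $4\ell^{-4}I$, because each $b_r$ has variance at most $2$.

Let $Q$ project onto the eigenvectors of $E$ with $\sigma_r<1/2$. By Markov's inequality and Lemma~\ref{lem:lc}(a), with probability at least $1/2$ we have $\|\nu\|\le\sqrt n$ and
\[
|\ip{(I-Q)g_j}\nu|\le\|(I-Q)g_j\|/4\le\|Eg_j\|/2\qquad\text{for all }j .
\]
Cover $\sqrt n\,Q\B$ by boxes with half-sides $\sigma_r/(2\sqrt n)$ along these eigenvectors. By \eqref{eq:large}, the number of boxes needed is at most $\prod_{\sigma_r<1/2}(3n/\sigma_r)\le e^{CJ\ell}$. Each box lies in a translate of $\frac12E\B$. On the event above, $\nu$ therefore lies in one of $e^{CJ\ell}$ fixed translates of $\mathcal C$. Lemma~\ref{lem:lc}(d) yields $\Pr[\nu\in\mathcal C]\ge e^{-CJ\ell}$.

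Finally, put $\delta=\ell^2Vc$, so that $\Theta(\delta)=c$. Translate $b$ by $\delta$. Then use the symmetry $(b,\zeta)\mapsto-(b,\zeta)$ and the arithmetic--geometric mean inequality to obtain
\[
\Pr[\nu\in c+\mathcal C]\ge
\E\Big[\mathbf 1_{\nu\in\mathcal C}\exp\Big(-\sum_r\Big(\frac{\phi(b_r+\delta_r)+\phi(b_r-\delta_r)}2-\phi(b_r)\Big)\Big)\Big].
\]
Each summand is at most $\min\{\delta_r^2/2,\ell^2|\delta_r|\}\le\ell^4h((Vc)_r)$. By \eqref{eq:frame},
\[
\Pr[\nu\in A]\ge e^{-CJ\ell^5}=e^{-Ck/\ell}>(4/5)^k
\]
when $C_0$ is large. This contradicts the hypothesis of the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:center}}

The density of $\pi_S$ with respect to $\pi$ is proportional to $\prod_{r\notin S}\exp(\phi(b_r)-b_r^2/2)$. This product is at most $1$. By \eqref{eq:regular}, it equals $1$ with $\pi$-probability at least $1-10^{-3}$. Since $\pi\le5^k\mu_\Gamma$, we get
\begin{equation}\label{eq:close}
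\|\pi_S-\pi\|_{\rm TV}\le10^{-3},\qquad\KL(\pi_S\|\mu_\Gamma)\le\log(2\cdot5^k)\le3k .
\end{equation}

Consider the measure defining $\pi_S$ before it is conditioned on $\mathcal A$. Under it, $Y=G_{S^c}b_{S^c}+G\zeta$ is a centered Gaussian vector independent of $b_S$. By \eqref{eq:gram}, its covariance is $\Xi$. The event $\mathcal A$ is $\{G_Sb_S+Y\le\beta\}$, so $\E_S$ is expectation under $\pi_S$. Gaussian regression on $Y$ gives
\begin{equation}\label{eq:means}
\E_{\pi_S}\zeta=\Gamma G^\top\alpha,\qquad\E_{\pi_S}b_r=(G^\top\alpha)_r\quad(r\notin S).
\end{equation}
Consequently
\[
z-e=(I+\Gamma)G^\top\alpha,\qquad G(z-e)=2\widehat G\widehat G^\top\alpha .
\]
The vector $z-e$ lies in the range of $\Pi$, because $\Gamma$ preserves this range. The entropy bound in \eqref{eq:close}, applied to the mean of $\zeta$, gives $\alpha^\top G\Gamma G^\top\alpha\le6k$. Hence
\begin{equation}\label{eq:norms}
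\|G^\top\alpha\|^2\le12k,\qquad\|z-e\|^2\le108k .
\end{equation}

We can now write $u=e+Wv$, where $v=(GW)^\dagger G(z-e)$ is the shortest solution of $\Pi Wv=z-e$. Thus
\[
u=z+(I-\Pi)Wv,\qquad w_r=\ell^{-2}(I-\Pi)Wv_r .
\]
The vectors $v,v_1,\dots,v_{2p}$ are orthogonal and are functions of $\Pi W$. The matrix $(I-\Pi)W$ is independent of $\Pi W$. This proves the distributional claim, with $\omega_0=\|v\|$. By Lemma~\ref{lem:gauss}(a) and \eqref{eq:norms}, w.h.p. $\|v\|\le2\|z-e\|/\sqrt N\le1/\ell$. \qed

\subsection{Proof of Lemma~\ref{lem:trial}}

By a union bound, it suffices to consider one trial. Its vector $(\xi,\eta)$ is standard Gaussian and independent of $W$. Since $M\succ0$ and $\tau\le1/2$, the point $X^+$ has a density. So $f$ is almost surely differentiable there.

(a) Put $F=\|M^{-1/2}U(I-\Pi)\|_F^2$. By Lemmas~\ref{lem:center} and~\ref{lem:gauss}(b), w.h.p.
\begin{equation}\label{eq:pilot}
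\sum_{r=1}^pd_r^\top M^{-1}d_r\quad\text{and}\quad\sum_{r=p+1}^{2p}d_r^\top M^{-1}d_r\quad\text{lie in }\Big[\frac F{2\ell^2},\frac{2F}{\ell^2}\Big].
\end{equation}
Condition on $\Pi W$, on $w_{p+1},\dots,w_{2p}$ and on $\eta$. This fixes $\theta$ and leaves
\[
T=z+\omega\chi,\qquad\chi\sim\cN(0,I-\Pi),\qquad\omega^2=\omega_0^2+\ell^{-4}\|\eta\|^2,
\]
with $\chi$ independent of $\xi$. The conditioning variables satisfy $\omega^2\le3\ell^{-2}$ and $\theta^2F\le2\ell^2$ w.h.p. Assume that they do.

Since $X^+=(1-\tau)(X+\theta\Theta(T))$, the point $X^+$ is a function of
\[
\psi=\xi+B\chi,\qquad B=\theta\omega M^{-1/2}U(I-\Pi),\qquad\|B\|_F^2\le6 .
\]
Hence $g$ is also a function of $\psi$. Write $\chi=\bar\chi+\chi'$, where $\bar\chi=\E[\chi\mid\psi]=B^\top(I+BB^\top)^{-1}\psi$.

The vector $\bar\chi$ is centered Gaussian and lies in $\ker\Pi$. Its mean squared norm is $\operatorname{tr}B^\top(I+BB^\top)^{-1}B\le6$, so $\|\bar\chi\|\le C\sqrt\ell$ w.h.p. The residual $\chi'$ is centered Gaussian, is independent of $\psi$, and has covariance at most $I-\Pi$. So $|\ip g{\chi'}|\le C\sqrt\ell\,\|(I-\Pi)g\|$ w.h.p. Together these give
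\[
|\ip g{T-z}|\le C\omega\sqrt\ell\,\|(I-\Pi)g\|\le C\ell^{-1/2}\|(I-\Pi)g\|,
\]
which proves (a) for large $C_0$.

(b) Let $l(x)=f(X^+)+\ip{\nabla f(X^+)}{x-X^+}$, so that $l\le f$. If \eqref{eq:fail} holds, then
\[
\tau\big(l(\Theta(T))-\lambda\big)=f(X^+)-\lambda-(1-\tau)(l(X)-\lambda)>0 .
\]
Thus $f(x)\le\lambda$ implies $l(x)<l(\Theta(T))$, which is the stated inequality. Taking $x=x^*$ shows that $\nabla f(X^+)\ne0$. Since $U$ is onto, $g\ne0$. \qed

\subsection{Proof of Lemma~\ref{lem:regular}}

The first state of a round is regular, by Lemma~\ref{lem:lc}(a) and a union bound over the coordinates of $b$. Accepted steps do not affect \eqref{eq:regular}. Consider a cut added in a regular state, with row $g$ and halfspace
\[
\mathcal D=\{(b,\zeta):\ip g{b+\zeta-T}\le0\}.
\]
Primes refer to the state after this cut.

\paragraph{Step 1: the covariance.}
The history depends on $P$ only through $GP^\top$, that is, through $P\Pi$. By induction over the cuts, $P(I-\Pi)$ retains its Gaussian law conditionally on the history. If $(I-\Pi)g\ne0$, let $q$ be the unit vector along $(I-\Pi)g$. Then $Pq\sim\cN(0,I/N)$, independently of the history up to and including the choice of $g$.

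The successive vectors $Pq$ of a round are therefore independent Gaussian columns, and there are at most $k$ of them. Pad them to $k$ columns and apply Lemma~\ref{lem:gauss}(a). W.h.p., throughout the round,
\[
\|\Gamma-I\|\le C\sqrt{k/N}\le10^{-2}.
\]

\paragraph{Step 2: the mass of the cut.}
Under $\pi_S$, the vector $(I-\Pi)\zeta$ has law $\cN(0,I-\Pi)$ and is independent of $(b,\Pi\zeta)$. Hence the log-concave variable $\ip g{b+\zeta}$ has mean $\ip gz$ and standard deviation at least $\|(I-\Pi)g\|$. This standard deviation is positive because $g\ne0$. By Lemmas~\ref{lem:trial}(a) and~\ref{lem:lc}(a), both $\mathcal D$ and its complement have $\pi_S$-mass at least $1/e-1/10$. By \eqref{eq:close},
\begin{equation}\label{eq:mass}
1/4\le\pi(\mathcal D)\le3/4 .
\end{equation}

If $(I-\Pi)g=0$, then $\Gamma'=\Gamma$, and this proves the second condition in \eqref{eq:regular}. Otherwise we must account for the change of $\Gamma$. Since $\Pi\Gamma'\Pi=\Pi\Gamma\Pi$, the pair $(b,\Pi\zeta)$ has the same law under $\mu_\Gamma$ and $\mu_{\Gamma'}$. In particular, $\mu_{\Gamma'}(\mathcal A)=\mu_\Gamma(\mathcal A)$.

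The event $\mathcal D$ depends only on this pair and on $\ip q\zeta$. Given the pair, $\ip q\zeta$ has law $\cN(0,1)$ under $\mu_\Gamma$. Under $\mu_{\Gamma'}$ it is Gaussian, with variance in $[0.99,1.01]$ and mean
\[
\mathfrak m=2\ip{Pq}{P\Gamma^{-1}\Pi\zeta}.
\]
Jensen's inequality and $\pi\le5^k\mu_\Gamma$ give
\[
\E_\pi\|\Pi\zeta\|^2\le8\log\big(5^k\,\E_{\mu_\Gamma}e^{\|\Pi\zeta\|^2/8}\big)\le Ck .
\]
Also $\|P\Pi\|^2\le2$. Thus $\E_\pi\mathfrak m^2$ is a positive semidefinite quadratic form in the fresh vector $Pq$, with mean at most $Ck/N$. By Lemma~\ref{lem:gauss}(b), it is at most $C\ell^{-3}$ w.h.p.

The total variation distance between the two conditional laws of $\ip q\zeta$ is at most $|\mathfrak m|+0.02$. Its average under $\pi$ is therefore at most $0.05$. Together with \eqref{eq:mass}, this gives
\[
\frac15\le\frac{\mu_{\Gamma'}(\mathcal A\cap\mathcal D)}{\mu_\Gamma(\mathcal A)}\le\frac45 .
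\]
This proves the second condition. In both cases, the $b$-marginal of $\pi'$ is at most $5$ times that of $\pi$.

\paragraph{Step 3: the set $S^+$.}
By Bernstein's inequality and \eqref{eq:norms}, w.h.p.
\[
\|N^{-1}WW^\top G^\top\alpha-G^\top\alpha\|_\infty\le C\sqrt{k\ell/N}\le1 .
\]
For $r\notin S$, Lemma~\ref{lem:lc}(c) bounds the variance of $b_r$ under $\pi_S$ by $1$. From \eqref{eq:S} and \eqref{eq:means} we conclude that
\[
\E_{\pi_S}b_r^2\ge C_1^2\quad(r\in S^+),\qquad
\E_{\pi_S}b_r^2\le(C_1+2)^2+1\quad(r\notin S^+).
\]

Let $r\in S^+$. By Lemma~\ref{lem:lc}(b), there is an absolute constant $C_2$, independent of $C_1$, such that $\pi_S[|b_r|>C_1/C_2]\ge1/3$. The same event has $\mu_\Gamma$-probability at most $2C_2^2/C_1^2$. For large $C_1$, the relative entropy of the $r$th marginal is therefore at least $1$. The coordinates of $b$ are independent under $\mu_\Gamma$, so \eqref{eq:close} gives $|S^+|\le3k$.

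Let $r\notin S^+$. Chebyshev's inequality and \eqref{eq:close} give $\pi[|b_r|\le C]\ge2/3$. Since $\pi$ is log-concave, Lemma~\ref{lem:lc}(b) yields $\pi[|b_r|>\ell^2]\le e^{-\ell^2/C}$. By the end of Step 2,
\[
\pi'\big[\exists r\notin S^+:|b_r|>\ell^2\big]\le5m\,e^{-\ell^2/C}\le10^{-3}.
\]
The new state is regular. A union bound over the $O(n\ell^7)$ iterations finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:accept}}

\paragraph{The number of accepted steps.}
By the preceding lemmas, w.h.p. every iteration satisfies \eqref{eq:pilot} and $\sum_{r\le p}\|w_r\|^2\le2p\ell^{-4}m\le n$. Since $\Theta(\B)\subseteq[-2,2]^n$, we have $\|U\|\le2\sqrt n$. Thus $\sum_{r\le p}\|d_r\|^2\le4n^2$, and by induction $\|M\|\le4n^2$ throughout the run.

An accepted step replaces $M$ by $(1-\tau)^2(M+\theta^2\sum_{r\le p}d_rd_r^\top)$. This changes $\log\det M$ by at least
\[
2n\log(1-\tau)+\log\Big(1+\theta^2\sum_{r\le p}d_r^\top M^{-1}d_r\Big).
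\]
If $\theta<1$, the second term is at least $\log(5/4)$, by \eqref{eq:step} and \eqref{eq:pilot}. The first terms sum to $2n\log\gamma$, and $\gamma\ge\varepsilon/6$ at all times. So the number of accepted steps with $\theta<1$ is at most
\[
\frac{n\log(4n^3)+2n\log(6/\varepsilon)}{\log(5/4)}\le5n\ell .
\]
A step with $\theta=1$ halves $\gamma$, so there are at most $\ell$ of these.

\paragraph{The reliability of the test.}
Condition on everything before a test, and let $\delta$ be the probability that one trial fails. Suppose that $\delta\ge1/(40n\ell)$, and hence $\delta\ge e^{-\ell}$. By Lemma~\ref{lem:gauss}(c), two distinct trials of one query both fail with probability at most $\delta^{2-2/\ell}\le e^2\delta^2$. By the second moment inequality, a query contains a failing trial with probability at least
\[
\frac{(k^2\delta)^2}{k^2\delta+e^2k^4\delta^2}\ge\frac19\min\{1,k^2\delta\}.
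\]
The queries of the test are independent, so it accepts the step with probability at most $e^{-\ell}$. Hence, w.h.p., every accepted step has $\delta<1/(40n\ell)$.

\paragraph{The returned point.}
Fix a run with these properties that reaches $\gamma\le\varepsilon/3$. Independently of it, draw $X_0\sim\cN(0,I/n)$. Pass $X_0$ through the maps $X\mapsto X^+$ of the accepted steps, with a fresh $\eta$ each time. After each step, its law is the algorithm's $\cN(y,M)$.

The event \eqref{eq:fail} occurs at some step of this chain with probability at most $6n\ell/(40n\ell)<1/4$. Also, $\|X_0\|\le2$ with probability at least $3/4$, and then $f(X_0)-\lambda\le3$. With probability at least $1/2$, the final point $X$ therefore satisfies
\[
f(X)-\lambda\le3\gamma\le\varepsilon .
\]
The best of $2\ell$ independent samples satisfies this inequality w.h.p. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

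We first use accuracy parameter $\varepsilon$ and obtain error $3\varepsilon$.

Let $\lambda\ge f^*+\varepsilon$. Then $f\le\lambda$ on $x^*+\varepsilon\B$, so this ball remains in $K$ by Lemma~\ref{lem:trial}(b). By Lemmas~\ref{lem:lift} and~\ref{lem:regular}, each completed round multiplies $\operatorname{vol}\mathcal E(K)$ by at most $e^{-k/\ell^6}$. If all rounds were completed, we would have
\[
(\varepsilon/2)^n\le\frac{\operatorname{vol}\mathcal E(K)}{\operatorname{vol}(2\B)}\le e^{-n\ell},
\]
which is false. Lemmas~\ref{lem:regular} and~\ref{lem:accept} exclude the other ways of reporting failure. Thus, w.h.p., the algorithm returns a point with $f(x)\le\lambda+\varepsilon$.

For the bisection, start with $\underline f=f(0)-1$, $\overline f=f(0)$ and the incumbent point $0$. Run Algorithm~\ref{alg} at $\lambda=(\underline f+\overline f)/2$. If it returns $x$ with $f(x)\le\lambda+\varepsilon$, make $x$ the incumbent and set $\overline f=f(x)$. Otherwise set $\underline f=\lambda-\varepsilon$. W.h.p., this preserves $\underline f\le f^*$. Each run replaces the gap $\overline f-\underline f$ by at most half of it plus $\varepsilon$. After $\lceil\log_2(1/\varepsilon)\rceil$ runs, the gap is at most $3\varepsilon$. For large $C_0$, the total failure probability $(n\ell)^Ce^{-\ell}$ is at most $\varepsilon/n$.

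It remains to count queries. We have $k\ge\min(s,\sqrt n)/4$, so \eqref{eq:cost} gives $\widetilde O(n^2/s^2+n)$ basic queries. If $2k\le s$, each is a subspace query. Otherwise $k=\ell^6$, and we split each basic query into at most $4\ell^{12}$ single evaluations, each of which is a subspace query. In both cases, the number of evaluations is $\widetilde O(n^2+nk^2)=\widetilde O(n^2)$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Apply Lemma~\ref{lem:dorn} with $L=1/3$ and $R=1$. These quadratics satisfy Assumption~\ref{asmp}. For $\varepsilon\le1/(100n^2)$, they require at least $n^2/4096$ values. The restriction of a quadratic to an $s$-dimensional affine subspace is determined by $(s+1)(s+2)/2$ values. Central differences are exact for quadratics. So a value together with a restricted gradient is determined by $2s+1$ values, and one evaluation by at most two. Simulating each oracle in this way proves (a), (b) and (c). \qed

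\subsection{Proof of Corollary~\ref{cor:weak}}

At the current point $x$, let $F=f+\rho\|\cdot-x\|^2$. This function is $\rho$-strongly convex, and its minimizer $\hat x$ lies within $L/\rho$ of $x$. It is $5L$-Lipschitz within $2L/\rho$ of $x$. A subspace query to $F$ costs one subspace query to $f$.

Put $\delta=\varepsilon^2/(16\rho)$. After scaling, Theorem~\ref{thm:main} gives $x^+$ with $F(x^+)\le F(\hat x)+\delta$. If $F(x^+)\ge F(x)-\delta$, then $\frac\rho2\|x-\hat x\|^2\le2\delta$. This is the required inequality, and we return $x$. Otherwise $f(x^+)<f(x)-\delta$, and we continue from $x^+$. There are at most $1+\Delta/\delta$ calls. If necessary, reduce the accuracy parameter in Theorem~\ref{thm:main} so that each call fails with probability at most $1/(3+3\Delta/\delta)$. This changes only the logarithmic factors. \qed

\end{document}
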